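# The Optimal Tolerance of Boosting for Regression, with and without Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a noise-free target can be learned efficiently, under every distribution, to within distance $\Delta$ outside a fraction $\epsilon<1/2$ of the inputs. We determine the worst-case factor by which $\Delta$ must be enlarged to make this fraction arbitrarily small. For arbitrary norms and convex label sets the factor is $1+2\epsilon$. For unconstrained outputs it is the value of a covering problem, and equals $(q-1)/(q-2)$ at $\epsilon=1/q$, $q\ge4$. Both factors can be approached in polynomial time. For metric labels the factor is 2 without time bounds. If one-way functions exist it is 3 in polynomial time, already for point sets of bounded size under the Hausdorff distance.

## 1 Introduction

A classification problem that can be learned slightly better than by chance can be learned to any accuracy, and the conversion takes polynomial time [2, 3, 4]. In regression it is natural to call a prediction correct when it lies within a tolerance $\Delta$ of the label. For real labels, boosting with a median preserves this tolerance [7].

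For labels in $[0,1]^m$ with an arbitrary norm, Bertoni, Campadelli and Parodi [1] introduced ADABOOST-RΔ. It predicts a point that lies within $\Delta$ of the largest weight of weak predictions, and it is accurate at tolerance $2\Delta$. Their proof uses only the triangle inequality, so it applies to every metric space. It leaves open whether the factor 2 is necessary, and whether the guarantee can be obtained in polynomial time.

We answer both questions. The table gives the optimal factor for a weak learner of error $\epsilon\in(0,1/2)$. Each entry is the worst case over all noise-free problems of the given kind, in all dimensions.

| Label space | Unlimited time | Polynomial time |
|---|---|---|
| convex subset of $R^m$, any norm | $1+2\epsilon$ | $1+2\epsilon$ |
| all of $R^m$, any norm | $\rho(\epsilon)$ | $\rho(\epsilon)$ |
| metric space | $2$ | $3$, if one-way functions exist |

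The function $\rho$ is defined by a covering problem on finite sets. We evaluate it at infinitely many points, for instance $\rho(1/3)=5/3$, $\rho(1/4)=3/2$ and $\rho(1/5)=4/3$. We have no closed form for general $\epsilon$. All lower bounds apply to arbitrary learning algorithms, whether or not they use the weak learner.

The last row shows that efficiency can cost accuracy in boosting. This happens for a standard kind of label: a set of at most $K$ points in a high-dimensional space, with the Hausdorff distance of the maximum norm. It happens however small the constant $\epsilon$ is.

The closest earlier work concerns the aggregation of points most of which lie in an unknown ball. Nemirovski and Yudin [8] select one of the points and lose a factor 3. Minsker [9] shows that the geometric median loses at most $2(1-\epsilon)/(1-2\epsilon)$ in a Banach space, and less in a Hilbert space. Qian and Ge [11] use that median for boosting. Hsu and Sabato [10], whose rules are not told the radius, show that in metric spaces the optimal factor is 2, and that it is 3 for rules that must select one of the points. They do not determine the optimal factor in Banach spaces. Bressan et al. [12] find boosting thresholds for finitely many labels and a fixed loss.

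Thus the entry 2 and the upper bound 3 are essentially known. The new results are the two exact thresholds for norms, and the lower bound 3 against all polynomial-time learners.

## 2 Preliminary definitions and results

A *regression problem* specifies, for every size $n$, a metric space $(Y,d)$, a rational $\Delta>0$ and a class $\mathcal C$ of functions $f:\{0,1\}^n\to Y$. The labels $f(x)$ and the tolerance $\Delta$ have encodings of polynomial length. The test $d(y,y')\le r$, for rational $r$, takes polynomial time.

The problem is *normed* if $Y\subseteq R^m$, with $m$ polynomial in $n$, and $d$ comes from a norm on $R^m$. In this case we assume that the test is available for all rational vectors, and that the norm is within a factor $2^{\mathrm{poly}(n)}$ of the maximum norm. A normed problem is *convex* if $Y$ is convex, and *unconstrained* if $Y=R^m$.

A learner receives independent examples $(x,f(x))$, where $f\in\mathcal C$ and the distribution $P$ of $x$ are arbitrary and unknown. It outputs a hypothesis $h:\{0,1\}^n\to Y$, which is a Boolean circuit when the learner runs in polynomial time. The error of $h$ at tolerance $r$ is
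$$\mathrm{err}_r(h)=P\{d(h(x),f(x))>r\}.$$

As in [12], we allow the weak learner an arbitrarily small slack. The problem is *$\epsilon$-weakly learnable* if, for every fixed $\gamma>0$, some polynomial-time learner achieves $\mathrm{err}_\Delta\le\epsilon+\gamma$ with probability at least $1/2$.

The problem is *strongly learnable at tolerance $r$* if some learner, given $\delta>0$ and $\mathrm{poly}(n,1/\delta)$ examples, achieves $\mathrm{err}_r\le\delta$ with probability at least $1-\delta$. It is *efficiently* so if the running time is also $\mathrm{poly}(n,1/\delta)$.

For a given kind of problem, the *statistical threshold* is the infimum of all $c$ such that every $\epsilon$-weakly learnable problem of that kind is strongly learnable at tolerance $c\Delta$. The *computational threshold* is defined in the same way with efficient strong learning.

We use a standard form of boosting, in which every example is eventually predicted well by most of the hypotheses.

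**Algorithm MARGIN-BOOST**

**Input:** a sample $(x_1,y_1),\dots,(x_N,y_N)$, numbers $\epsilon,\gamma$, a weak learner $\mathcal A$ of error $\epsilon+\gamma$.

**Initialize** $w_i=1$ for $i=1,\dots,N$, and $T=\lceil\gamma^{-2}\ln N\rceil$.

**Do for** $t=1,\dots,T$

1. Let $p$ be the distribution on the sample proportional to $w$.
2. Run $\mathcal A$ on examples drawn from $p$, repeating until its hypothesis $h_t$ has error at most $\epsilon+\gamma$ under $p$ at tolerance $\Delta$.
3. Multiply $w_i$ by $1+\gamma$ whenever $d(h_t(x_i),y_i)>\Delta$.

**Output** $h_1,\dots,h_T$.

Call $y\in Y$ a *$\theta$-candidate* for $u_1,\dots,u_T$ if $d(u_t,y)>\Delta$ for at most $\theta T$ indices $t$. The next result is a routine combination of [4, 5, 6].

**Theorem 1.** *Let $\theta=\epsilon+3\gamma<1/2$ and $\delta>0$. With probability at least $1-\delta$, MARGIN-BOOST produces hypotheses such that $f(x)$ is a $\theta$-candidate for $h_1(x),\dots,h_T(x)$ outside a set of probability $\delta$. The sample size and the running time are polynomial in $1/\delta$, $1/\gamma$, $n$ and the running time of $\mathcal A$.*

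*Proof.* Allow $\lceil\log_2(2T/\delta)\rceil$ attempts in step 2. Then all rounds succeed with probability at least $1-\delta/2$. If example $i$ is missed $k_i$ times, comparison with the total weight gives
$$(1+\gamma)^{k_i}\le N e^{\gamma(\epsilon+\gamma)T}.$$
Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$, we obtain $k_i\le(1+\gamma)(\epsilon+2\gamma)T\le\theta T$.

If the hypotheses of $\mathcal A$ have at most $L$ bits, there are at most $2^{(L+1)T}$ possible outputs. An output for which the conclusion is false satisfies the candidate condition on the whole sample with probability at most $e^{-\delta N}$. It therefore suffices that $\delta N\ge(L+1)T+\ln(2/\delta)$, which holds for a polynomial $N$. □

The threshold for unconstrained problems is expressed through the following notion.

**Definition.** A *$(\theta,R)$-cover* consists of a finite probability space $(J,\mu)$, a nonempty family $\mathcal B$ of subsets of $J$ of measure at most $\theta$, and weights $\lambda_A\ge0$ on the subsets $A$ of members of $\mathcal B$, such that
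$$\sum_A\lambda_A\le2,\tag{1}$$
$$\sum_{A\ni j}\lambda_A\ge R-1\quad\text{for all } j\in J,\tag{2}$$
$$\sum_{A\not\subseteq B}\lambda_A\le R\quad\text{for all } B\in\mathcal B.\tag{3}$$
Let $\rho_0(\theta)$ be the supremum of all $R$ for which a $(\theta,R)$-cover exists, and let $\rho(\epsilon)=\inf_{\theta>\epsilon}\rho_0(\theta)$.

The rest of the paper proves the following theorem.

**Theorem 2.** *Let $0<\epsilon<1/2$.*

*(i) For convex problems both thresholds equal $1+2\epsilon$. The same holds for the normed problems with $Y=[0,1]^m$.*

*(ii) For unconstrained problems both thresholds equal $\rho(\epsilon)$. Moreover*
$$\frac1{1-\epsilon}\le\rho(\epsilon)\le\min\Big\{1+2\epsilon,\ \frac{1-\epsilon}{1-2\epsilon}\Big\},\tag{4}$$
*and the upper bound is attained at $\epsilon=1/q$, $k/(2k+1)$ and $k/(2k+2)$, for all integers $q\ge3$ and $k\ge1$.*

*(iii) For general metric problems the statistical threshold is 2. If one-way functions exist, the computational threshold is 3.*

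## 3 The algorithm BOOST-RΓ

The algorithm BOOST-RΓ runs MARGIN-BOOST and outputs
$$h_f(x)=\Gamma(h_1(x),\dots,h_T(x)),$$
where $\Gamma$ is one of four rules for combining points $u_1,\dots,u_T\in Y$. Call an index $t$ *supported* if more than $T/2$ of the points are within $2\Delta$ of $u_t$. The first three rules are as follows.

- VOTE returns a point of $Y$ that is within $\Delta$ of as many $u_t$ as possible. This is the rule of [1].
- SELECT returns $u_t$ for a supported $t$, as in [8].
- MEAN returns the average of $u_t$ over the supported $t$. A filter of this kind precedes averaging in private mean estimation [13].

If no index is supported, the last two rules return $u_1$.

The fourth rule is for $Y=R^m$. It computes one possible label for each possible set of wrong predictions. It then returns an affine combination of these labels and of the predictions, with coefficients that may be negative. The coefficients come from a transportation problem, as in the Arens–Eells norm [14].

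**Algorithm EXTRAPOLATE**

**Input:** points $u_1,\dots,u_T\in R^m$, numbers $\Delta>0$, $\theta<1/2$ and $\eta>0$.

1. For every $B\subseteq\{1,\dots,T\}$ with $|B|\le\theta T$, compute a point $z_B$ that minimizes $\max_{j\notin B}\|z_B-u_j\|$ up to an additive error $\eta\Delta$. Let $\mathcal B$ be the family of those $B$ for which the value found is at most $(1+\eta)\Delta$. If $\mathcal B$ is empty, return $u_1$.
2. Let $J$ be the set of indices that lie outside some member of $\mathcal B$. Let $G$ be the bipartite graph on $V=J\sqcup\mathcal B$ in which $j$ and $B$ are adjacent when $j\notin B$. Let $G_B$ be $G$ with an additional vertex $B^*$ that has the same neighbours as $B$. Orient all edges arbitrarily.
3. Minimize $R$ over $a\in R^V$ with $\sum_v a_v=1$ and over real numbers $\varphi^B_e$, subject to
$$a-\mathbf 1_{B^*}=\sum_{e=(v,w)\in G_B}\varphi^B_e(\mathbf 1_v-\mathbf 1_w),\qquad \sum_e|\varphi^B_e|\le R\qquad(B\in\mathcal B).\tag{5}$$

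**Output** $z=\sum_{j\in J}a_ju_j+\sum_{B\in\mathcal B}a_Bz_B$.

In (5), $\mathbf 1_v$ is the indicator vector of the vertex $v$. The vertex $B^*$ stands for the unknown label.

**Theorem 3.** *Let $\theta<1/2$ and let $y$ be a $\theta$-candidate for $u_1,\dots,u_T$. The distance from $y$ to the output is at most $2\Delta$ for VOTE, $3\Delta$ for SELECT, $(1+2\theta)\Delta$ for MEAN, and $(1+\eta)\rho_0(\theta)\Delta$ for EXTRAPOLATE.*

*Proof.* Call $t$ good if $d(u_t,y)\le\Delta$. More than half of the indices are good. The output of VOTE is therefore within $\Delta$ of more than half of the points. One of these is good, which gives the bound $2\Delta$.

Every good index is supported. Every supported point is within $2\Delta$ of a good point, and so within $3\Delta$ of $y$. This proves the bound for SELECT. At most a fraction $\theta$ of the supported indices are not good, so the output of MEAN is within $(1-\theta)\Delta+3\theta\Delta$ of $y$.

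Consider EXTRAPOLATE. The set $B$ of indices that are not good belongs to $\mathcal B$. Any two members of $\mathcal B$ have a common neighbour, because $\theta<1/2$. Hence all the graphs are connected and the linear program is feasible. Let $R$ be its value.

Apply to (5) the linear map that sends $\mathbf 1_j$ to $u_j$, $\mathbf 1_C$ to $z_C$ and $\mathbf 1_{B^*}$ to $y$. The left side becomes $z-y$, and every edge becomes a vector of norm at most $(1+\eta)\Delta$. Thus $\|z-y\|\le(1+\eta)R\Delta$. It remains to prove that $R\le\rho_0(\theta)$.

For $B\in\mathcal B$, let $F_B\subseteq R^V$ consist of the restrictions of those functions on $G_B$ that vanish at $B^*$ and change by at most 1 along each edge. It is a polytope. By linear programming duality, the least value of $\sum_e|\varphi^B_e|$ for a given $a$ is $\max_{g\in F_B}\langle a,g\rangle$. Let $F$ be the convex hull of all the $F_B$. The minimax theorem gives
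$$R=\min_{\sum a_v=1}\ \max_{g\in F}\langle a,g\rangle=\max_{g\in F}\ \inf_{\sum a_v=1}\langle a,g\rangle .$$
The infimum is $-\infty$ unless $g$ is constant. So there are probabilities $\nu_B$ and functions $g_B\in F_B$ with
$$\sum_B\nu_B\,g_B(v)=R\qquad\text{for all } v\in V.\tag{6}$$

We build a cover from the level sets of these functions. For $B,C\in\mathcal B$ put
$$\tau_B(C)=\max_{j\in J\setminus C}g_B(j),\qquad s_B=\min_{C\in\mathcal B}\tau_B(C).$$
The edges at $C$ and at $B^*$ give
$$\tau_B(C)\le g_B(C)+1,\qquad s_B\le\tau_B(B)\le1.\tag{7}$$

Fix $B$, and let $C_0$ attain the minimum defining $s_B$. Every $j\in J$ is adjacent to some $C$, and $C$ has a common neighbour with $C_0$. Hence $g_B(j)\le s_B+2$. For $0\le t\le2$ define
$$A_B(t)=\{j\in J: g_B(j)>s_B+t\}\subseteq C_0 .$$

Let $\lambda_A$ be the sum over $B$ of $\nu_B$ times the length of $\{t\in[0,2]:A_B(t)=A\}$. The total weight is 2. Put $s=\sum_B\nu_Bs_B$, so that $s\le1$. By (6) and (7), for all $j\in J$ and $C\in\mathcal B$,
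$$\sum_{A\ni j}\lambda_A=\sum_B\nu_B\max\{g_B(j)-s_B,0\}\ge R-s,$$
$$\sum_{A\not\subseteq C}\lambda_A=\sum_B\nu_B\big(\tau_B(C)-s_B\big)\le R+1-s.$$

The indices outside $J$ belong to every member of $\mathcal B$, so $|C\cap J|\le\theta|J|$ for all $C\in\mathcal B$. The uniform measure on $J$, the sets $C\cap J$ and the weights $\lambda$ therefore form a $(\theta,R+1-s)$-cover. Hence $R\le R+1-s\le\rho_0(\theta)$. □

SELECT and MEAN need $O(T^2)$ distance tests, and the output of MEAN lies in $Y$ when $Y$ is convex. With these rules BOOST-RΓ takes time polynomial also in $1/\gamma$.

For EXTRAPOLATE we use the following result: a convex function given by an evaluation oracle can be minimized over a Euclidean ball in time polynomial in the dimension and in the encoding lengths of the ball and of the accuracy [15, Section 4.3]. Our assumptions on the norm supply such an oracle, by bisection, and a ball that contains a minimizer. Step 3 is a linear program of size polynomial in $2^T$. Since $2^T=N^{O(1/\gamma^2)}$, the rule takes polynomial time for fixed $\gamma$ and $\eta$.

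Taking $\gamma$ and $\eta$ small, Theorems 1 and 3 give all the upper bounds on the thresholds in Theorem 2.

## 4 Lower bounds without time restrictions

We first show how a short list of mostly correct answers yields a weak learner.

**Lemma 1.** *Suppose that for every $x$ a list $a_0(x),\dots,a_{q-1}(x)\in Y$ can be computed in polynomial time, possibly from a parameter that can be read off any labelled example. Suppose that at most $\theta q$ entries are farther than $\Delta$ from $f(x)$. Then for every fixed $\gamma>0$ some polynomial-time learner achieves $\mathrm{err}_\Delta\le\theta+\gamma$ with probability at least $1/2$.*

*Proof.* Draw $\lceil\gamma^{-2}\ln(4\gamma^{-2})\rceil$ examples. With probability at least $3/4$ they include every point of probability greater than $\gamma^2$.

Choose $\beta_0,\dots,\beta_n$ uniformly in $Z_q$, and put $j(x)=\beta_0+\sum_i\beta_ix_i \bmod q$. These values are uniform and pairwise independent. The hypothesis returns the observed label on the sample, and $a_{j(x)}(x)$ elsewhere.

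Given a sample as above, the error has mean at most $\theta$ and variance at most $\gamma^2/4$. By Chebyshev's inequality it exceeds $\theta+\gamma$ with probability at most $1/4$. The learner thus succeeds with probability at least $9/16$. □

A *$(\theta,c)$-obstacle* in $Y$ consists of two lists $a_0,\dots,a_{q-1}$ and $b_1,\dots,b_r$ of points of $Y$ with the following properties. Each $b_i$ is within distance 1 of all but at most $\theta q$ of the $a_j$. Every $z\in Y$ is at distance at least $c$ from some $b_i$.

**Lemma 2.** *Let $\Delta=1$. Suppose that for every $n$ a $(\theta_n,c)$-obstacle can be computed in time polynomial in $n$, where $\limsup\theta_n\le\epsilon$. Then the class of all functions $\{0,1\}^n\to\{b_1,\dots,b_r\}$ is $\epsilon$-weakly learnable, and is not strongly learnable at any tolerance below $c$.*

*Proof.* For each fixed slack, Lemma 1 gives a weak learner for all but finitely many $n$. For the remaining $n$ it suffices to memorize a sample of constant size.

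Let $P$ be uniform, and choose the index of each $f(x)$ independently and uniformly. At a point outside the sample, any learner is at distance at least $c$ from the label with probability at least $1/r$. With polynomially many examples and $n$ large, its expected error at a tolerance below $c$ is thus at least $1/(2r)$. A strong learner with $\delta=1/(5r)$ would have expected error at most $2/(5r)$. □

**Theorem 4.** *Let $1\le k<q/2$. There is a polyhedral norm on $R^{3q}$ for which $[0,1]^{3q}$ contains a $(k/q,\,1+2k/q)$-obstacle. In the finite metric space formed by the points of this obstacle, the same lists are a $(k/q,2)$-obstacle.*

*Proof.* Put $R=1+2k/q$. Let $B_1,\dots,B_{2q}$ list each cyclic interval of length $k$ in $Z_q$ twice. Let $a_0,\dots,a_{q-1},b_1,\dots,b_{2q}$ be the standard basis of $R^{3q}$. Writing $[\,\cdot\,]$ for the indicator of a condition, define linear functionals and a norm by
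$$g_i(a_j)=1+2[j\in B_i]-R,\qquad g_i(b_l)=2[l\ne i]-R,$$
$$\|v\|=\max\Big\{\|v\|_\infty,\ \max_i|g_i(v)|\Big\}.$$
If $j\notin B_l$, then $g_i(a_j-b_l)=\pm1$ for all $i$. Hence $\|a_j-b_l\|=1$.

The average of the $g_i$ equals $0$ at each $a_j$, and equals $2-1/q-R\ge0$ at each $b_l$. So for every $z$ in the cube there is an $i$ with $g_i(z)\ge0$. For this $i$ we have $\|z-b_i\|\ge g_i(z-b_i)\ge R$.

For the second claim, note that $g_i(a_j-b_i)=3$ when $j\in B_i$, and that $g_i(b_l-b_i)=2$ when $l\ne i$. □

Let $k/q$ approach $\epsilon$ from below and apply Lemma 2. This proves Theorem 2(i) and the statistical part of Theorem 2(iii). For unconstrained outputs we reverse the construction in the proof of Theorem 3.

**Theorem 5.** *Let $\theta<1/2$ and let $R>1$ be rational. If a $(\theta,R)$-cover exists, then some $R^m$ with the norm $\max\{\|v\|_\infty,|\sum_iv_i|\}$ contains a $(\theta,R)$-obstacle with rational coordinates.*

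*Proof.* Once $J$ and $\mathcal B$ are fixed, both $\mu$ and $\lambda$ can be chosen as solutions of rational linear programs. We may therefore assume that they are rational. Averaging (2) with respect to $\mu$ gives
$$R-1\le\sum_A\lambda_A\,\mu(A)\le2\theta,\tag{8}$$
so $R<2$.

By moving weight from sets $A$ to sets $A\setminus\{j\}$, make (2) an equality for every $j$. By adding weight to the empty set, make (1) an equality. Both operations preserve (3). Now split the weights into equal pieces. This gives a list $A_1,\dots,A_r$ of sets of weight $2/r$ each, where we take $r$ so large that $2-2/r\ge R$. Choose $B_i\in\mathcal B$ with $A_i\subseteq B_i$.

Let $H$ be the hyperplane of $R^r$ on which the mean of the coordinates is $R$, with the distance of the maximum norm. After a translation and the deletion of one coordinate, $H$ is the space in the statement, with $m=r-1$.

For $j\in J$, let $a_j$ have $l$-th coordinate $1+2[j\in A_l]$. Since (2) is an equality, $a_j\in H$. List the points $a_j$ with multiplicities proportional to $\mu(j)$. Define $b_i$ by
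$$(b_i)_l=\begin{cases}0&l=i,\\ 2&A_l\not\subseteq B_i,\\ t_i&\text{otherwise.}\end{cases}$$
For $t_i=0$ the mean of the coordinates is at most $R$, by (3). For $t_i=2$ it is $2-2/r\ge R$. Hence some rational $t_i\in[0,2]$ puts $b_i$ in $H$.

Let $j\notin B_i$. If $A_l\subseteq B_i$, then $(a_j)_l=1$ and $(b_i)_l\in[0,2]$. Otherwise $(a_j)_l\in\{1,3\}$ and $(b_i)_l=2$. Thus $\|a_j-b_i\|_\infty\le1$.

Finally, every $z\in H$ has a coordinate $z_i\ge R$, and then $\|z-b_i\|_\infty\ge R$. □

*Proof of Theorem 2(ii).* We begin with (4). Consider a $(\theta,R)$-cover with $R\ge1$ and $\theta<1/2$. As in (8), $R\le1+2\theta$. Now fix $B\in\mathcal B$ and integrate (2) over $J\setminus B$. Only sets $A\not\subseteq B$ contribute, so (3) gives
$$(1-\theta)(R-1)\le\sum_{A\not\subseteq B}\lambda_A\,\mu(A)\le\theta R .$$
Hence $R\le(1-\theta)/(1-2\theta)$, and the upper bound in (4) follows.

For $1\le k<q/2$, take the uniform measure on $Z_q$ and let $\mathcal B$ consist of the cyclic intervals of length $k$. Give each interval the weight
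$$\lambda=\min\Big\{\frac2q,\ \frac1{q-k-1}\Big\}.$$
Then $q\lambda\le2$ and $(q-1)\lambda\le1+k\lambda$, so this is a $(k/q,1+k\lambda)$-cover. Since $\lambda\ge1/(q-k)$, the lower bound in (4) holds for rational $\epsilon$. By monotonicity it holds for all $\epsilon$.

If $k=1$ and $q\ge4$, then $1+k\lambda=(q-1)/(q-2)$. If $q$ is $2k+1$ or $2k+2$, then $1+k\lambda=1+2k/q$. These are the stated cases of equality.

It remains to bound the statistical threshold from below. Fix a rational $R$ with $1<R<\rho(\epsilon)$. A $(\theta,R')$-cover with $R'\ge R$ becomes a $(\theta,R)$-cover when its weights are multiplied by $(R-1)/(R'-1)$. So $(\theta,R)$-covers exist for all $\theta>\epsilon$.

Enumerate the rational covers with this $R$ and with $\theta<1/2$, and construct for each the obstacle of Theorem 5. At size $n$, use the obstacle with the smallest $\theta$ among those completed in $n$ steps. For the finitely many $n$ at which none is complete, use the first one. Then $\limsup\theta_n\le\epsilon$, and Lemma 2 shows that the threshold is at least $R$. □

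## 5 A lower bound for polynomial time

Let $Y_{K,m}$ be the space of nonempty sets of at most $K$ points of $R^m$, with the Hausdorff distance of the maximum norm. Two sets are within distance $r$ when every point of either set is within $r$ of a point of the other. For rational coordinates this can be tested in polynomial time.

By Section 3, every $\epsilon$-weakly learnable problem with these labels is strongly learnable at tolerance $2\Delta$, and efficiently so at tolerance $3\Delta$. The next theorem completes the proof of Theorem 2.

**Theorem 6.** *Assume that one-way functions exist, and let $0<\epsilon<1/2$. There is a problem with labels in $Y_{K,m}$, where $K$ and $m$ are polynomial in $n$, that is $\epsilon$-weakly learnable but not efficiently strongly learnable at any tolerance below $3\Delta$. Its target functions have circuits of polynomial size.*

In the construction, each weak prediction saves points in one region, where it risks being wrong, and spends them on listing the vertices of a graph. A reliable prediction cannot save points in any of these regions. It must then represent the graph with very few points, which amounts to colouring it. The use of signatures against learners is due to Angluin and Kharitonov [16], and the graph part resembles hardness proofs for clustering [17].

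We use three standard facts.

- If one-way functions exist, there are pseudorandom functions with any polynomial output length [18].
- If one-way functions exist, there is a stateless signature scheme that is existentially unforgeable under chosen-message attack [19, 20]. That is, no polynomial-time algorithm with the verification key and a signing oracle produces a valid signature of an unqueried message, except with negligible probability.
- From a verification key $vk$ and a message $x\in\{0,1\}^n$, the usual reductions to 3-colourability compute a graph $G_0(vk,x)$. Valid signatures of $x$ can be converted into proper 3-colourings of this graph, and conversely, in polynomial time. We pad the graph so that its number of vertices is at least 4 and depends only on $n$.

*Proof.* Put $\Delta=1$ and fix an integer $q\ge1/\epsilon$.

*The points.* Let $G$ consist of two copies of $G_0(vk,x)$, with all edges between the copies. A valid signature of $x$ gives a 6-colouring of $G$. Conversely, a 7-colouring of $G$ uses at most three colours on one of the copies, and so gives a valid signature. Let $M$ be the number of vertices of $G$, and put
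$$\ell=M-7,\qquad K=8+2q\ell .$$

The space $R^m$ has a first coordinate, with unit vector $e$, one coordinate for each pair of vertices, and one for each bit of $vk$. We use three kinds of points.

- For each vertex $u$, the vector $p_u$ has entry $+1$ at each edge whose smaller end is $u$, entry $-1$ at each edge whose larger end is $u$, and entry 0 elsewhere.
- The point $\kappa$ has first coordinate $-20$, carries the bits of $vk$ in the last block, and is 0 elsewhere.
- The *sites* $o_{j,l}$, for $j\in Z_q$ and $1\le l\le\ell$, are distinct points among $20e,40e,\dots,20q\ell e$.

*Predictions and labels.* In the following sets, $w$ ranges over all vertices and $l$ over $1,\dots,\ell$. For $j\in Z_q$ define
$$a_j=\{\kappa\}\cup\{2p_w\}\cup\{o_{j,l}\}\cup\{o_{j',l}\pm2e: j'\ne j\}.$$
This set has at most $1+M+\ell+2(q-1)\ell=K$ points. It can be computed from $vk$ and $x$.

Given a 6-colouring of $G$, put $p_Q=\sum_{w\in Q}p_w$ for each nonempty colour class $Q$. For $i\in Z_q$ and a vertex $u$ define
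$$b_{i,u}=\{\kappa\}\cup\{p_Q: Q\text{ a class}\}\cup\{3p_u\}\cup\{o_{i,l}\pm3e\}\cup\{o_{j',l}\pm e: j'\ne i\}.$$
This set has at most $1+6+1+2q\ell=K$ points.

We claim that
$$d(a_j,b_{i,u})\le1\qquad\text{whenever } j\ne i.\tag{9}$$
The vectors $p_w$ with $w$ in one colour class $Q$ have disjoint supports. Hence $\|p_Q-2p_w\|_\infty\le1$ for every $w\in Q$. Also $\|3p_u-2p_u\|_\infty\le1$, and both sets contain $\kappa$. At the sites, the offsets along $e$ are as follows.

| Site | Offsets in $a_j$ | Offsets in $b_{i,u}$ |
|---|---|---|
| $o_{i,l}$ | $\pm2$ | $\pm3$ |
| $o_{j,l}$ | $0$ | $\pm1$ |
| any other | $\pm2$ | $\pm1$ |

This proves (9).

*The class.* A target function is indexed by a key pair of the signature scheme and a key of a pseudorandom function. On input $x$, it uses one part of the pseudorandom value at $x$ as the randomness for signing $x$. It uses another part to choose a pair $(i,u)$, in such a way that truly random bits would give each pair probability at least $1/(2qM)$. It outputs $b_{i,u}$, formed with the colouring obtained from the signature. This takes polynomial time.

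Every label reveals $vk$ through $\kappa$, its only point with negative first coordinate. By (9), at most one of the $q$ sets $a_j$ is wrong at any $x$. Lemma 1 shows that the class is $\epsilon$-weakly learnable.

*Reliable predictions yield signatures.* Call $\kappa$, all the points $3p_u$ and all the points $o_{i,l}\pm3e$ the *probes*. Say that $z\in Y_{K,m}$ is *complete* if every probe is at distance less than 3 from some point of $z$.

Let $z$ be complete, and assign to every probe such a point. Probes at distance at least 6 from each other receive different points. Each of the $1+2q\ell$ probes $\kappa$ and $o_{i,l}\pm3e$ is at distance at least 6 from every other probe. So at most $K-1-2q\ell=7$ points of $z$ are assigned to the probes $3p_u$.

If $u$ and $w$ are adjacent, then $\|3p_u-3p_w\|_\infty=6$. The assignment is therefore a proper 7-colouring of $G$. Thus a valid signature of $x$ can be computed in polynomial time from any complete $z$.

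*The reduction.* Suppose that an efficient strong learner exists at a tolerance below 3. Choose the keys at random, let $P$ be uniform, and run the learner with $\delta=1/(8qM)$. Its hypothesis $h$ fails at an independent uniform $x$ with probability at most $2\delta$.

Replace the pseudorandom function by a random function. An algorithm that generates the signing key itself can carry out the whole experiment, including the final test, in polynomial time. The failure probability therefore remains at most $2\delta$ plus a negligible term.

Except with negligible probability, $x$ is not a training input. The pair $(i,u)$ at $x$ is then independent of $vk$, $x$ and $h(x)$. Every probe belongs to $b_{i,u}$ for some pair $(i,u)$, whatever the colouring. So if $h(x)$ is not complete, it is at distance at least 3 from the label with conditional probability at least $1/(2qM)$. It follows that $h(x)$ is incomplete with probability at most $4qM\delta+o(1)=1/2+o(1)$.

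A forger can generate the training sample of this experiment. For each distinct training input it asks the oracle for a signature and draws $(i,u)$ itself. It then runs the learner, draws $x$, and extracts a signature from $h(x)$. It signs an unqueried message with probability at least $1/2-o(1)$, which contradicts unforgeability. □

## References

[1] Bertoni, A., Campadelli, P., Parodi, M.: A boosting algorithm for regression. Proc. ICANN (1997)

[2] Schapire, R.E.: The strength of weak learnability. Machine Learning **5** (1990) 197–227

[3] Freund, Y.: Boosting a weak learning algorithm by majority. Information and Computation **121** (1995) 256–285

[4] Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. **55** (1997) 119–139

[5] Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist. **26** (1998) 1651–1686

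[6] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inform. Process. Lett. **24** (1987) 377–380

[7] Kégl, B.: Robust regression by boosting the median. Proc. COLT (2003)

[8] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

[9] Minsker, S.: Geometric median and robust estimation in Banach spaces. Bernoulli **21** (2015) 2308–2335

[10] Hsu, D., Sabato, S.: Loss minimization and parameter estimation with heavy tails. J. Mach. Learn. Res. **17** (2016)

[11] Qian, J., Ge, S.: $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866 (2026)

[12] Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., Thiessen, M.: Of dice and games: a theory of generalized boosting. arXiv:2412.08012 (2024)

[13] Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., Stemmer, U.: FriendlyCore: practical differentially private aggregation. Proc. ICML (2022)

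[14] Arens, R.F., Eells, J.: On embedding uniform and topological spaces. Pacific J. Math. **6** (1956) 397–403

[15] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[16] Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. **50** (1995) 336–355

[17] Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. **38** (1985) 293–306

[18] Goldreich, O.: Foundations of Cryptography, Vol. 1: Basic Tools. Cambridge University Press (2001)

[19] Rompel, J.: One-way functions are necessary and sufficient for secure signatures. Proc. STOC (1990) 387–394

[20] Goldreich, O.: Foundations of Cryptography, Vol. 2: Basic Applications. Cambridge University Press (2004)
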